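# A short convergence proof for the Control Reduced Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schiela and Weiser proved a convergence theorem for the control reduced interior point method with exact Newton steps, applied to an $H^2$-regular linear-quadratic elliptic problem with box constraints on the control. Started near the central path, the method converges linearly, and under a non-degeneracy condition it attains r-order 2. We give a short, self-contained proof of this theorem, with the same dependence on the regularization parameter. The proof uses the fact that every Newton iterate solves a barrier system exactly, with spatially varying weights. Two scalar inequalities and an energy identity then replace the analysis of the central path and of Newton's method.

**AMS MSC 2020:** 90C51, 49M15, 49M41

**Keywords:** interior point methods in function space, optimal control, weighted barrier

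## 1 Introduction

Interior point methods for control constrained optimal control can be analysed directly in function space. Ulbrich and Ulbrich treated an affine scaling method [9] and a primal-dual method [10], obtaining superlinear convergence with the help of a smoothing step. Weiser [12] proved linear convergence of a primal-dual short step method.

A different approach goes back to Hinze [2] and expresses the control through the adjoint state. Weiser, Gänzler, and Schiela [13] combined it with the logarithmic barrier and proved linear convergence of the resulting *control reduced* method. Schiela and Weiser [7, Theorem 4.4] determined how the step sizes may depend on the regularization parameter $\alpha$, and established r-order 2 for non-degenerate solutions. Their theorem is our subject, and their proof is the closest earlier work known to us. Recent results on such problems, for example [11] and [1], concern other algorithms.

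The proof in [7] treats the algorithm as a Newton continuation method. It bounds four derivatives of the eliminated control and proves continuity of a family of local norms. It estimates the slope of the central path and an affine invariant Lipschitz constant, each once per phase. A Newton–Mysovskii theorem for varying norms then combines these bounds.

We start instead from an algebraic fact. A sufficiently small Newton step with barrier parameter $\mu$ ends at an *exact* solution of the barrier system with weights $\mu(1-\theta_j^2)$ in place of $\mu$, where the $\theta_j$ are the relative changes of the slacks. One pointwise inequality bounds the error of every point with weights at most $\mu$, and yields both rates of the theorem. It remains to keep the Newton corrections small, which takes a short induction. We never differentiate the central path, compare two local norms, or invoke a convergence theorem for Newton's method. The only derivative of the control that occurs is the one in the Newton system.

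Several ingredients are borrowed. The identity for the weights and the use of the Newton step as a proximity measure are classical in linear programming, as are weighted centers; see Roos and Vial [6], the monograph [5], and, for a recent instance of the identity, [4]. Lemma 3.1 is a scalar estimate of the kind familiar from self-concordance [3]. From [7] we take the local norm, the energy argument of Lemma 2.2, and the idea of integrating over level sets of the adjoint state. All of these are proved below in the form needed. Beyond the standing regularity assumption and basic functional analysis, we quote only the optimality system of the control problem.

## 2 Setting and basic identities

Let $\Omega\subset\mathbb R^d$, $1\le d\le3$, be a bounded convex polyhedral domain, $y_d\in L_2$, and $0<\alpha\le\alpha_{\max}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2$. The problem is

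$$\min_{y\in H_0^1,\,u\in L_2}\ \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad Ly=u,\quad -1\le u\le1. \tag{1}$$

Here $Ly=-\operatorname{div}(a\nabla y)+by$ has bounded coefficients, $a$ is symmetric and uniformly positive definite, and $b\ge0$. On the Hilbert space $X:=\{w\in H_0^1: Lw\in L_2\}$ with norm $\|Lw\|$, the operator $L$ is symmetric and maps bijectively onto $L_2$. As in [7], the state equation is assumed to be $H^2$-regular. Since $H^2\hookrightarrow L_\infty$, there is $C\ge1$ with

$$\max\{\|w\|_{L_\infty},\|w\|_{H^2}\}\le C\|Lw\|\qquad\text{for all } w\in X. \tag{2}$$

We call $(y,u,\lambda)\in X\times L_2\times X$ *consistent* if it satisfies the adjoint and state equations

$$y-y_d+L\lambda=0,\qquad Ly=u.$$

Since $L$ is symmetric and onto, this is equivalent to $y=y_d-L\lambda$ together with

$$\langle L\lambda-y_d,L\varphi\rangle+\langle u,\varphi\rangle=0\qquad\text{for all }\varphi\in X. \tag{3}$$

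Subtracting (3) for two consistent triples and testing with $\lambda-\tilde\lambda$ gives the energy identity

$$\|y-\tilde y\|^2=\|L(\lambda-\tilde\lambda)\|^2=-\langle u-\tilde u,\lambda-\tilde\lambda\rangle. \tag{4}$$

Problem (1) has a unique solution. With its adjoint state it forms a consistent triple $(y_*,u_*,\lambda_*)$ that satisfies

$$u_*=P(\lambda_*),\qquad P(\lambda):=\operatorname{Proj}_{[-1,1]}(\lambda/\alpha);$$

see [8, Chapter 2].

### 2.1 Weights and the eliminated control

The index $j$ always runs through $\{1,-1\}$, one value for each bound.

**Definition 2.1.** A pair $(u,\lambda)\in\,]-1,1[\,\times\mathbb R$ *has weights* $m_1,m_{-1}>0$ if

$$\lambda=\alpha u+\sum_j\frac{j\,m_j}{1-ju}. \tag{5}$$

For functions this is required almost everywhere, and the weights may vary over $\Omega$.

The right hand side of (5) increases strictly from $-\infty$ to $\infty$ as a function of $u$. For $m_1=m_{-1}=\mu$ its inverse is the eliminated control $u(\lambda;\mu)$. Whenever a point $(\lambda,\mu)$ is fixed, we abbreviate

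$$u=u(\lambda;\mu),\qquad s_j=1-ju,\qquad s=\min_j s_j,\qquad p=u_\lambda(\lambda;\mu)=\Big(\alpha+\sum_j\frac{\mu}{s_j^2}\Big)^{-1}.$$

Then $0<p\le1/\alpha$ and

$$\sqrt{\mu p}\le s,\qquad \frac ps\le\frac1{2\sqrt{\alpha\mu}},\qquad \sum_j\frac\mu{s_j}\le\sqrt{\frac{2\mu}p}. \tag{6}$$

The first two inequalities follow from $1/p\ge\alpha+\mu/s^2\ge2\sqrt{\alpha\mu}/s$, and the third is the Cauchy–Schwarz inequality.

The central path $v(\mu)=(y(\mu),\lambda(\mu))\in H_0^1\times H_0^1$ is defined by

$$F(v;\mu):=\begin{pmatrix}y-y_d+L\lambda\\ Ly-u(\lambda;\mu)\end{pmatrix}=0.$$

It exists because (3) with $u=u(\lambda;\mu)$ is the Euler equation of the continuous, convex, coercive functional $\frac12\|L\lambda-y_d\|^2+\int_\Omega U(\lambda)\,dx$ on $X$, where $U'=u(\cdot\,;\mu)$. It is unique by (4) and the monotonicity of $u(\cdot\,;\mu)$. We need only the point $v(\mu_0)$, which occurs in the starting condition.

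### 2.2 The Newton step

Fix $v=(y,\lambda)\in H_0^1\times H_0^1$ and $\mu>0$. The Newton equation $\partial_vF(v;\mu)(v^+-v)=-F(v;\mu)$ says precisely that

$$(y^+,u^+,\lambda^+)\ \text{ is consistent, where }\quad u^+:=u+p\delta,\quad \delta:=\lambda^+-\lambda. \tag{7}$$

We measure adjoint states in the local norm

$$\|w\|_{\lambda,\mu}:=\max\{\|w\|_{L_\infty},\|\sqrt p\,w\|\}.$$

**Lemma 2.2.** *The system (7) has a unique solution. If $(\tilde y,\tilde u,\tilde\lambda)$ is consistent and $R:=\tilde u-u-p(\tilde\lambda-\lambda)$, then*

$$\|\lambda^+-\tilde\lambda\|_{\lambda,\mu}\le C\|R/\sqrt p\|,\qquad \|\lambda^+-\tilde\lambda\|_{L_\infty}\le C^2\|R\|_{L_1}.$$

*Proof.* By (3), the system (7) is a linear problem for $\lambda^+\in X$ with the bounded coercive form $\langle L\lambda^+,L\varphi\rangle+\langle p\lambda^+,\varphi\rangle$, so the Lax–Milgram lemma applies. For $g:=\lambda^+-\tilde\lambda$ we have $u^+-\tilde u=pg-R$, and (4) becomes

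$$\|Lg\|^2+\|\sqrt p\,g\|^2=\langle R,g\rangle.$$

The right hand side is at most $\|R/\sqrt p\|\,\|\sqrt p\,g\|$, so both $\|Lg\|$ and $\|\sqrt p\,g\|$ are at most $\|R/\sqrt p\|$. By (2) it is also at most $C\|R\|_{L_1}\|Lg\|$, so $\|Lg\|\le C\|R\|_{L_1}$. Now apply (2). □

The next lemma is the basis of our proof.

**Lemma 2.3.** *Suppose $\|\delta\|_{L_\infty}\le\sqrt{\alpha\mu}$, and let $\theta:=p|\delta|/s$. Then*

$$\theta\le\frac{|\delta|}{2\sqrt{\alpha\mu}},\qquad \theta\le\frac{\sqrt p\,|\delta|}{\sqrt\mu}, \tag{8}$$

*and $(u^+,\lambda^+)$ has weights $m_j$ with $\mu(1-\theta^2)\le m_j\le\mu$.*

*Proof.* The bounds (8) follow from (6). Put $\theta_j:=jp\delta/s_j$. Then $|\theta_j|\le\theta\le\frac12$, so $1-ju^+=s_j(1-\theta_j)>0$. Adding the equations

$$\lambda=\alpha u+\sum_j\frac{j\mu}{s_j},\qquad \delta=\alpha p\delta+\sum_j\frac{j\mu\theta_j}{s_j},$$

which hold by the definitions of $u$ and $p$, we obtain

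$$\lambda^+=\alpha u^++\sum_j\frac{j\mu(1+\theta_j)}{s_j}=\alpha u^++\sum_j\frac{j\,\mu(1-\theta_j^2)}{1-ju^+}.\qquad\square$$

## 3 Pointwise estimates for weighted pairs

We compare a weighted pair first with the eliminated control and then with the projection $P$. Both comparisons are statements about real numbers.

### 3.1 An estimate for short steps

**Lemma 3.1.** *Fix $\lambda\in\mathbb R$ and $\mu>0$. Let $(\tilde u,\tilde\lambda)$ have weights with $|m_j-\mu|\le\varepsilon\mu$. If $\varepsilon\le\frac18$ and $|\tilde\lambda-\lambda|\le\frac14\sqrt{\alpha\mu}$, then*

$$|\tilde u-u|\le2p|\tilde\lambda-\lambda|+3\varepsilon\sqrt{\mu p}.$$

*Proof.* Let $r:=\tilde u-u$ and $\tilde s_j:=1-j\tilde u$. Subtracting the two instances of (5) gives

$$\tilde\lambda-\lambda=r\Big(\alpha+\sum_j\frac{m_j}{s_j\tilde s_j}\Big)+\sum_j j\,\frac{m_j-\mu}{s_j}.$$

Put $\xi:=|r|/s$ and $q:=(1-\varepsilon)/(1+\xi)$. Since $0<\tilde s_j\le(1+\xi)s_j$, the bracket is at least $q/p$. By (6),

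$$q|r|\le p|\tilde\lambda-\lambda|+\varepsilon\sqrt{2\mu p}. \tag{9}$$

Dividing by $s$ and using (6) again, we find $q\xi\le\frac18+\frac{\sqrt2}8\le\frac38$. Hence $q=1-\varepsilon-q\xi\ge\frac12$, and (9) gives the assertion. □

### 3.2 Estimates for the error and for long steps

Let $D(\lambda):=\min\{|\lambda-\alpha|,|\lambda+\alpha|\}$ be the distance of $\lambda$ from the kinks of $P$.

**Lemma 3.2.** *Let $(\tilde u,\tilde\lambda)$ have weights at most $\mu$. For $\lambda\in\mathbb R$ put $z:=\tilde u-P(\lambda)$ and $w:=\tilde\lambda-\lambda$. If $zw\le0$, then*

$$|z|\,\big(D(\lambda)+|w|+\alpha|z|\big)\le\mu.$$

*In particular, in this case*

$$|zw|\le\mu\qquad\text{and}\qquad |z|\le\frac{\mu}{\max\{D(\lambda),\sqrt{\alpha\mu}\}}. \tag{10}$$

*Proof.* The case $z=0$ is trivial. After changing all signs and exchanging the weights if necessary, we may assume $z<0\le w$. Then $P(\lambda)>\tilde u>-1$. Therefore $t:=1-P(\lambda)$ and $\eta:=\lambda-\alpha P(\lambda)$ are non-negative, and $\alpha t+\eta=|\lambda-\alpha|\ge D(\lambda)$. Dropping the negative summand in (5) yields

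$$\mu\ge m_1\ge(1-\tilde u)(\tilde\lambda-\alpha\tilde u)=(t+|z|)(\eta+|w|+\alpha|z|)\ge|z|\,(\alpha t+\eta+|w|+\alpha|z|).$$

For (10), note that $\alpha z^2\le\mu$ means $|z|\le\mu/\sqrt{\alpha\mu}$. □

The two bounds in (10) give the two rates of convergence. Define

$$I(\mu):=\int_\Omega\frac{\mu}{\max\{D(\lambda_*),\sqrt{\alpha\mu}\}}\,dx.$$

**Corollary 3.3.** *If $(\tilde y,\tilde u,\tilde\lambda)$ is consistent and $(\tilde u,\tilde\lambda)$ has weights at most $\mu$, then*

$$\|\tilde y-y_*\|=\|L(\tilde\lambda-\lambda_*)\|\le\min\{\sqrt{|\Omega|\mu},\ C\,I(\mu)\}.$$

*Proof.* Let $z:=\tilde u-P(\lambda_*)$ and $w:=\tilde\lambda-\lambda_*$. By (4) and (10),

$$\|Lw\|^2\le\int_{\{zw\le0\}}|zw|\,dx\le\min\{|\Omega|\mu,\ \|w\|_{L_\infty}I(\mu)\},$$

and $\|w\|_{L_\infty}\le C\|Lw\|$. □

Non-degeneracy is needed only to bound $I(\mu)$. The following condition is Assumption 3.3 of [7].

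**Assumption 3.4.** There are $e_0,\Gamma>0$ such that $|\{x\in\Omega: D(\lambda_*(x))\le2e\}|<\Gamma e$ for all $0<e<e_0$.

Under this assumption we write

$$\ell(\mu):=\Gamma\big(1-\ln(\alpha\mu)\big)+e_0^{-1}.$$

**Lemma 3.5.** *If Assumption 3.4 holds and $\sqrt{\alpha\mu}\le\min\{e_0,e_0^{-1}\}$, then $I(\mu)\le(1+|\Omega|)\,\mu\,\ell(\mu)$.*

*Proof.* Let $h:=\sqrt{\alpha\mu}$. We use Fubini's theorem and split the integral at $t=e_0$:

$$\frac{I(\mu)}\mu=\int_h^\infty|\{D(\lambda_*)\le t\}|\,\frac{dt}{t^2}\le\frac\Gamma2\ln\frac{e_0}h+\frac{|\Omega|}{e_0}.$$

Finally, $0\le\ln(e_0/h)\le\ln h^{-2}=-\ln(\alpha\mu)$. □

## 4 Convergence of the pathfollowing method

We consider Algorithm 4.1 of [7]. The choice $\mu_s=0$ gives the pure short step method, which does not refer to $\Gamma$ or $e_0$.

**Algorithm 4.1.** Given $v_0\in H_0^1\times H_0^1$, $\mu_0>0$, $\mu_s\ge0$, $0<\sigma<1$, and $\tau>0$, repeat for $k=0,1,\dots$:

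1. Compute $v_{k+1}$ by the exact Newton step (7) at $(v_k,\mu_k)$.
2. If $\mu_k\ge\mu_s$, set $\mu_{k+1}=\sigma\mu_k$ (*short step*). Otherwise set $\mu_{k+1}=\tau\,\ell(\mu_k)^2\mu_k^2$ (*long step*).

We use the constants

$$\kappa:=\frac1{6C},\qquad \rho:=\frac{\kappa^2}{1+2\sqrt{|\Omega|}+\sqrt{\alpha_{\max}}},\qquad K:=4C^2(1+|\Omega|).$$

They depend only on $\Omega$, $L$, and $\alpha_{\max}$, as does the constant $c$ below. In particular, all are independent of $\mu$, $\alpha$, $e_0$, and $\Gamma$.

**Theorem 4.2** (Schiela and Weiser)**.** *Suppose that*

$$1-\rho\sqrt\alpha\le\sigma<1\qquad\text{and}\qquad\|\lambda_0-\lambda(\mu_0)\|_{\lambda_0,\mu_0}\le\rho\sqrt{\alpha\mu_0}. \tag{11}$$

*(i) Algorithm 4.1 with $\mu_s=0$ is well defined and converges linearly:*

$$\|\lambda_k-\lambda_*\|_{H^2}+\|y_k-y_*\|\le c\sqrt{\mu_k}\qquad\text{for all }k\ge1. \tag{12}$$

*(ii) Let Assumption 3.4 hold and let $\tau=K^2/\alpha$. Then there is $\mu_s>0$, independent of $v_0$, $\mu_0$, and $\sigma$, for which the algorithm is well defined, $\mu_k\to0$, (12) holds,*

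$$\lim_{k\to\infty}\frac{\ln\mu_{k+1}}{\ln\mu_k}=2, \tag{13}$$

*and, whenever $\mu_k<\mu_s$,*

$$\|\lambda_{k+1}-\lambda_*\|_{H^2}+\|y_{k+1}-y_*\|\le c\,\mu_k\Big(\Gamma\big(1-\ln(\alpha\mu_k)\big)+e_0^{-1}\Big). \tag{14}$$

*Proof.* In case (ii) choose $\mu_s>0$ so small that

$$\sqrt{\alpha\mu}\le\min\{e_0,e_0^{-1}\}\quad\text{and}\quad\tau\,\ell(\mu)^2\mu\le\tfrac12\qquad\text{for all }0<\mu<\mu_s. \tag{15}$$

In both cases the $\mu_k$ are positive and decrease to zero, so no short step follows a long one. All iterates exist by Lemma 2.2.

Write $\delta_k:=\lambda_{k+1}-\lambda_k$, $p_k:=u_\lambda(\lambda_k;\mu_k)$, and $\|\cdot\|_k:=\|\cdot\|_{\lambda_k,\mu_k}$. For $k\ge1$ put $u_k:=Ly_k$. The triple $(y_k,u_k,\lambda_k)$ is consistent, so it can serve as the comparison triple in Lemma 2.2 at $(\lambda_k,\mu_k)$. This gives

$$\|\delta_k\|_k\le C\|R_k/\sqrt{p_k}\|,\qquad\|\delta_k\|_{L_\infty}\le C^2\|R_k\|_{L_1},\qquad R_k:=u_k-u(\lambda_k;\mu_k). \tag{16}$$

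We show by induction that

$$\|\delta_k\|_{L_\infty}\le\sqrt{\alpha\mu_k} \tag{17}$$

for all $k$, and that the stronger bound

$$\|\delta_k\|_k\le\kappa\sqrt{\alpha\mu_k} \tag{18}$$

holds as long as $\mu_k$ has been reached without a long step.

*Start.* We compare with the central path point at $\mu_0$. Let $w:=\lambda(\mu_0)-\lambda_0$. By Lemma 3.1 with $\varepsilon=0$, the residual in Lemma 2.2 satisfies $|R|\le3p_0|w|$. Hence

$$\|\delta_0\|_0\le\|\lambda_1-\lambda(\mu_0)\|_0+\|w\|_0\le(3C+1)\rho\sqrt{\alpha\mu_0}\le\kappa\sqrt{\alpha\mu_0}.$$

*Short step.* Let (18) hold and $\mu_{k+1}=\sigma\mu_k$. Note that $1-\sigma\le\rho\sqrt\alpha\le\kappa^2\le\frac1{36}$. In Lemma 2.3 we have $\theta\le\kappa/2$ and $\|\theta\|\le\kappa\sqrt\alpha$ by (8). The weights of $(u_{k+1},\lambda_{k+1})$ therefore satisfy

$$|m_j-\mu_{k+1}|\le(1-\sigma+\theta^2)\mu_k\le\varepsilon\mu_{k+1},\qquad\varepsilon:=2(1-\sigma)+\kappa\theta,$$

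where

$$\varepsilon\le\tfrac52\kappa^2\le\tfrac18,\qquad\|\varepsilon\|\le2\rho\sqrt{\alpha|\Omega|}+\kappa^2\sqrt\alpha\le2\kappa^2\sqrt\alpha.$$

Lemma 3.1, applied pointwise at $(\lambda_{k+1},\mu_{k+1})$ with $\tilde\lambda=\lambda_{k+1}$, gives $|R_{k+1}|\le3\varepsilon\sqrt{\mu_{k+1}p_{k+1}}$. By (16),

$$\|\delta_{k+1}\|_{k+1}\le6C\kappa^2\sqrt{\alpha\mu_{k+1}}=\kappa\sqrt{\alpha\mu_{k+1}}.$$

*Long step.* Let (17) hold and $\mu_k<\mu_s$. Put $h:=\sqrt{\alpha\mu_k}$. Lemma 3.5, the choice of $\tau$, and (15) give

$$4C^2I(\mu_k)\le K\mu_k\,\ell(\mu_k)=\sqrt{\alpha\mu_{k+1}}\le h. \tag{19}$$

By Lemma 2.3 the pair $(u_{k+1},\lambda_{k+1})$ has weights at most $\mu_k$. Corollary 3.3 and (2) show that $\|\lambda_{k+1}-\lambda_*\|_{L_\infty}\le C^2I(\mu_k)\le h$, and thus $D(\lambda_*)\le D(\lambda_{k+1})+h$.

The pair $(u(\lambda_{k+1};\mu_{k+1}),\lambda_{k+1})$ also has weights at most $\mu_k$. We compare both controls with $P(\lambda_{k+1})$, using (10) with $w=0$:

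$$|R_{k+1}|\le\frac{2\mu_k}{\max\{D(\lambda_{k+1}),h\}}\le\frac{4\mu_k}{\max\{D(\lambda_*),h\}}.$$

Now (16) and (19) yield $\|\delta_{k+1}\|_{L_\infty}\le4C^2I(\mu_k)\le\sqrt{\alpha\mu_{k+1}}$. The induction is complete.

*Error bounds.* By (17), Lemma 2.3, Corollary 3.3, and (2), we have for every $k\ge0$

$$\|\lambda_{k+1}-\lambda_*\|_{H^2}+\|y_{k+1}-y_*\|\le2C\min\{\sqrt{|\Omega|\mu_k},\ C\,I(\mu_k)\}.$$

For a short step $\mu_k\le2\mu_{k+1}$, and the first term of the minimum gives (12). For a long step the second term and (19) give both (12) and (14). Finally, in case (ii) all steps are eventually long, so that

$$\ln\mu_{k+1}=2\ln\mu_k+\ln\tau+2\ln\ell(\mu_k).$$

Since $\ln\ell(\mu)=o(|\ln\mu|)$ as $\mu\to0$, this proves (13). □

**Remark 4.3.** The hypotheses of [7, Theorem 4.4] imply (11). The starting error is measured there in the norm $\|\delta y\|+\|\delta\lambda\|_{L_\infty}+\|\sqrt p\,\delta\lambda\|$, which dominates ours. The step size condition there requires, with a constant $\bar c\ge1$,

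$$\sigma\ge\Big(1+\frac{\rho\sqrt\alpha}{8\bar c}\Big)^{-2},$$

and the right hand side is at least $1-\rho\sqrt\alpha/4$. The scalings $1-\sigma\sim\sqrt\alpha$ and $\tau\sim\alpha^{-1}$ of [7, Remark 4.5] are thus retained.

**Remark 4.4.** The range $k\ge1$ in (12) must be understood in [7] as well, because the starting condition does not control the $H^2$-norm of $\lambda_0$. Under the starting condition of [7], estimate (12) holds at $k=0$ with $L_\infty$ in place of $H^2$. This follows from Corollary 3.3 for $v(\mu_0)$ and the triangle inequality.

## Conclusion

Under the hypotheses of Theorem 4.2, each computed iterate of the control reduced method solves a weighted barrier system exactly. In particular, its control $Ly_k$ lies strictly between the bounds almost everywhere. Both error estimates then follow from Lemma 3.2, and the two step size rules correspond to the two ways of measuring the residual in Lemma 2.2. This proves the theorem of Schiela and Weiser with explicit constants and without following the central path beyond its first point.

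## References

[1] N. Haaf and R. Herzog. Preconditioned latent variable proximal point method for optimal control problems with control constraints. arXiv:2610.16678, 2026.

[2] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[3] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[4] G. B. Pereira and P. J. Goulart. A unified view of operator splitting and interior-point methods. arXiv:2611.31084, 2026.

[5] C. Roos, T. Terlaky, and J.-Ph. Vial. *Interior Point Methods for Linear Optimization*. Springer, revised edition, 2005.

[6] C. Roos and J.-Ph. Vial. A polynomial method of approximate centers for linear programming. *Math. Program.*, 54:295–305, 1992.

[7] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. ZIB Report 05-15, Zuse Institute Berlin, 2005. Journal version: *Comput. Optim. Appl.*, 39(3):369–393, 2008. Statement numbers and comparisons refer to the report.

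[8] F. Tröltzsch. *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*. AMS, Providence, 2010.

[9] M. Ulbrich and S. Ulbrich. Superlinear convergence of affine-scaling interior-point Newton methods for infinite-dimensional nonlinear problems with pointwise bounds. *SIAM J. Control Optim.*, 38(6):1938–1984, 2000.

[10] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.

[11] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.

[12] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44(5):1766–1786, 2005.

[13] M. Weiser, T. Gänzler, and A. Schiela. A control reduced primal interior point method for a class of control constrained optimal control problems. *Comput. Optim. Appl.*, 41(1):127–145, 2008.
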